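# Soft Modularity Gains at Most 1/12 on Large Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft modularity, the objective of the MODSOFT algorithm of Hollocou, Bonald and Lelarge, lets each node split its membership among clusters. We determine how much this freedom can be worth. On every simple unweighted graph with sufficiently many edges, the maximum soft modularity exceeds the maximum modularity of a partition by at most $1/12$. Among these graphs, and ignoring isolated nodes, equality holds exactly for the friendship graphs whose number of triangles is a multiple of four. We also prove a stability version. The restriction to unweighted graphs is necessary: we construct weighted graphs whose gap exceeds $0.09$.

## 1 Introduction

Modularity scores a partition of the nodes of a graph. Hollocou, Bonald and Lelarge [7] relax it by giving each node a probability vector over clusters, and optimize the relaxation with a local algorithm, MODSOFT. They measure the modularity gained over the Louvain algorithm. The gain is below 1% on their real datasets. On their toy example, a *bow tie* made of two triangles sharing a node, it is 50%: the optimum rises from $1/9$ to $1/6$.

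These observations leave open how large the gain can be, for any algorithm. The ratio of the soft and hard optima is unbounded (Section 3), so we study their difference, which we call the *gap*. The extremal graphs turn out to be generalized bow ties. The *friendship graph* $F_N$ [4] consists of $N$ triangles sharing one node. Our results are the following.

1. Every simple unweighted graph with sufficiently many edges has gap at most $1/12$.
2. Among these graphs, and ignoring isolated nodes, equality holds exactly for $F_N$ with $N$ a multiple of 4.
3. If simple unweighted graphs with $m\to\infty$ edges have gap tending to $1/12$, then all but $o(m)$ of their edges lie in triangles hanging from one node.
4. Weighted graphs can have gap at least $(5\sqrt5-11)/2-o(1)>0.09$.

We do not compute the number of edges from which the first two results hold, and we do not determine the best constant for weighted graphs.

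Sections 2 and 3 give notation and earlier work. Section 4 states the main theorem. Section 5 contains the main tool, a rounding bound for one node of high degree. Section 6 treats the examples, Section 7 assembles the upper bound, and Section 8 concludes. The longer proofs are in the appendices.

## 2 Notations

Let $G=(V,E,W)$ be an undirected graph without self-loops, with $n$ nodes and $m\ge1$ edges. Isolated nodes play no role, and we discard them. Write $w_i=\sum_jW_{ij}$ and $w=\sum_iw_i$. Unless stated otherwise $G$ is unweighted, so that $w=2m$. Set
$$A_{ij}=W_{ij}/w,\qquad v_i=w_i/w,\qquad B_{ij}=A_{ij}-v_iv_j .$$
For $X\subset V$, the *volume* of $X$ is $v(X)=\sum_{i\in X}v_i$, and $q(X)=\sum_{i,j\in X}B_{ij}$.

We single out a node $h$, the *hub*, and write $\alpha=v_h$ and $\theta=\frac12-\alpha\ge0$. For $X\subset V\setminus\{h\}$, the *mass* of $X$ is $\delta(X)=\sum_{j\in X}A_{hj}$, and $b(X)=\delta(X)-\alpha v(X)$.

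Finally, $\mathbf 1_k$ is the $k$th basis vector, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. Constants in $O(\cdot)$ are absolute.

## 3 Related work

### 3.1 Modularity optimization

Modularity is due to Newman and Girvan [12], and maximizing it is NP-hard [2]. The Louvain algorithm [1] is the usual heuristic. DasGupta and Desai [3] study the integrality gap of a linear relaxation. Semidefinite relaxations give additive approximation errors of $0.42084$ [9] and, more recently, $0.3790$ [5]. These relaxations differ from the one considered here.

### 3.2 Modularity relaxation

The soft objective appears in [11] and [6], before [7]. The closest recent work is by Janson, Lo, McDiarmid, Skeja and Skerman [8], who call it fractional modularity. They compare it with ordinary modularity in order to take limits of dense graphs, and show that the two optima differ on the 5-cycle.

The standard way to compare the two optima is to round each node independently. This gives the bound $\sum_iv_i^2$ on the gap (Proposition 4.3), for which we claim no novelty. That bound exceeds $1/4$ on stars and $1/9$ on friendship graphs. We know of no earlier sharp constant. Our proof first shows that near-extremal graphs have a fixed approximate shape and then analyzes that shape exactly, following the stability method of Simonovits [13].

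No multiplicative bound is possible. A triangle with a pendant edge has hard modularity zero, by [10, Theorem 1]. Put the two nodes of degree 2 in one cluster and the pendant node in another, and give the remaining node memberships $(4/9,5/9)$. The soft modularity is then $1/18$.

## 4 The soft modularity gap

**Definition 4.1.** *Fix any $K\ge n$. A membership matrix $p$ has one row $p_i$ per node, which is a probability vector in $\mathbb R^K$. Its soft modularity is*
$$Q(p)=\sum_{i,j\in V}B_{ij}\,p_i^Tp_j .$$
*A row is pure if it is a basis vector. Let $Q_{\rm soft}$ be the maximum of $Q$, and let $Q_{\rm hard}$ be its maximum over matrices with pure rows, that is, over partitions. The gap of $G$ is $\Gamma=Q_{\rm soft}-Q_{\rm hard}$.*

The choice in [7] is $K=n$. None of our bounds depends on $K$.

**Theorem 4.2.** *There is $m_0$ such that every simple unweighted graph with $m\ge m_0$ edges and no isolated node satisfies $\Gamma\le1/12$, with equality if and only if the graph is $F_N$ with $N$ a multiple of 4.*

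The proof is completed in Section 7. We start with two ways of making rows pure.

**Proposition 4.3.** *Let $X\subset V$. Independently for each $i\in X$, replace $p_i$ by $\mathbf 1_k$ with probability $p_{ik}$. The expected decrease of $Q$ is $\sum_{i\in X}v_i^2(1-\|p_i\|^2)$.*

*Proof.* The terms with $i\ne j$ keep their expectation, and $B_{ii}=-v_i^2$. □

A *pair* consists of two adjacent nodes $i,j\neq h$ whose only other neighbor is $h$, with $W_{hi}=W_{hj}$. In an unweighted graph, it forms a triangle hanging from $h$.

**Lemma 4.4.** *In a possibly weighted graph, let $\{i,j\}$ be a pair of volume $r$ with $2A_{ij}\ge r^2$. Then $p_i$ and $p_j$ can be replaced by a common pure row without decreasing $Q$. In an unweighted graph, the condition holds when $m\ge4$.*

*Proof.* Let $\bar p=(p_i+p_j)/2$. With the other rows fixed, $Q$ equals $2A_{ij}p_i^Tp_j-r^2\|\bar p\|^2$ plus an affine function of $\bar p$. As $p_i^Tp_j\le\|\bar p\|^2$, we may replace both rows by $\bar p$. Then $Q$ is convex in $\bar p$, so it is maximized at a basis vector. □

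## 5 Rounding a single hub

In this section, every row of $p$ is pure except possibly $x=p_h$.

### 5.1 Pieces

Let $C_k=\{i\ne h:p_{ik}=1\}$. A *piece* is a connected component of one of the induced graphs $G[C_k]$. Let $Q_0=\sum_Jq(J)$, summed over all pieces. For a union $U$ of pieces, let $\pi(U)=\sum_{J\ne J'}v(J)v(J')$, summed over ordered pairs of distinct pieces in $U$.

No edge joins two pieces of the same cluster. Hence
$$Q(p)=Q_0+\Xi,\qquad \Xi=\sum_k\big[\,2b(C_k)x_k-\alpha^2x_k^2-\pi(C_k)\,\big].\tag{1}$$
For any union $U$ of pieces, the partition into $U\cup\{h\}$ and the remaining pieces gives
$$Q_{\rm hard}\ge Q_0-\alpha^2+2b(U)-\pi(U).\tag{2}$$
Both formulas also hold for weighted graphs.

### 5.2 Neighbors of low degree

In an unweighted graph, a hub of large volume must have many neighbors of low degree, and some of these can profitably join its cluster. We use four kinds of *units*:

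- a *leaf* is a node whose only neighbor is $h$;
- a *pair* is as above;
- a *loose node* is a neighbor of $h$ of degree 2, whose other neighbor has degree at least 4 and lies in another cluster;
- a *fan* is a component of $G-h$ that is a path on three nodes, all adjacent to $h$.

Units are disjoint, and each is a union of pieces. The ratio $b/v$ is $1-\alpha$ for a leaf, $\theta$ for a pair or a loose node, and $\theta'=\frac37-\alpha$ for a fan.

Let $\ell$ be the total mass of the leaves, $\tau$ that of the pairs and loose nodes, and $y$ that of the fans. Let $z=\alpha-\ell-\tau-y$ be the remaining mass. Set $\mu=\max(\alpha,\theta)$ and $\nu=\min(1,4\theta)$. For $0\le u\le2\tau$ and $0\le u'\le\frac73y$, define
$$R=2(1-\alpha)\ell+2\theta u+2\theta'u'-(\ell+u+u')^2,\qquad D=\mu^2+\nu\ell+2(1-3\alpha)_+z .$$
Let $\mathcal G$ be the maximum of $\alpha^2R/D$ over $u$ and $u'$.

**Proposition 5.1.** *If $G$ is unweighted and all rows other than $p_h$ are pure, then*
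$$Q(p)-Q_{\rm hard}\le\alpha^2-\mathcal G+O(m^{-1/2}).$$

*Proof.* If $x$ has a large entry, we send the hub to that cluster. Otherwise $\Xi$ is small, and we group the hub with units. Appendix A combines the two options. □

Loose nodes will be random, so we need lower bounds on $\mathcal G$ that are linear in $\tau$.

**Lemma 5.2.**

*(i) If $\frac16\le\alpha\le\frac14$, then $\mathcal G\ge c\,\alpha(\ell+\tau)$, where $c=\frac23$ on $[\frac16,\frac15]$ and $c=\frac89$ on $[\frac15,\frac14]$.*

*(ii) If $\frac14\le\alpha\le\frac13$, then $\mathcal G\ge\alpha\ell+c\,(\theta^2\tau+\theta'^2y)/\alpha$, where $c=\frac89$ on $[\frac14,\frac27]$ and $c=1$ on $[\frac27,\frac13]$.*

*Proof.* Appendix B reduces this to a comparison of the coefficients of two quadratic forms. □

## 6 Extremal examples

### 6.1 Friendship graphs

**Proposition 6.1.** *Let $N\ge2$ and $f=\lceil N/4\rceil-N/4$. The graph $F_N$ satisfies*
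$$Q_{\rm soft}=\frac13\Big(1-\frac1N\Big),\qquad \Gamma=\frac1{12}-\frac{4f(1-f)}{9N^2}.$$

*Proof.* Take the center as hub, so that $\alpha=1/3$. Each pair has volume $r=2/(3N)$ and $b=r/6$. By Lemma 4.4, in both the soft and the hard problem we may assume that the pieces are the pairs. Then $Q_0=\frac13-\frac23r$.

If cluster $k$ contains $j_k$ pairs, its term in (1) is at most
$$b(C_k)^2/\alpha^2-\pi(C_k)=\tfrac14r^2j_k-\tfrac34r^2j_k(j_k-1).$$
Thus $\Xi\le r/6$. Equality holds when the pairs are in distinct clusters and $x$ is uniform on these clusters. This gives $Q_{\rm soft}$.

If the hub is pure and shares its cluster with $j$ pairs, the best value of $\Xi$ is $jr/3-\frac19-r^2j(j-1)$. Subtracting this from $r/6$ gives
$$\tfrac1{12}+r^2\,(j-N/4)(j-N/4-1),$$
which is smallest at $j=\lceil N/4\rceil$. □

For $N=2$ we recover the bow tie, with gap $1/18$. The gap $1/12$ is first reached by $F_4$, where $Q_{\rm soft}=1/4$ and $Q_{\rm hard}=1/6$.

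### 6.2 Weighted graphs

**Proposition 6.2.** *In $F_N$, give weight $1$ to the edges at the center and weight $(\sqrt5-1)/2$ to the others. Then $\Gamma\ge(5\sqrt5-11)/2-O(1/N)$.*

*Proof.* Now $\alpha=(3-\sqrt5)/2$. Each pair has volume $r=(1-\alpha)/N$ and $b=\alpha^2/N$. Lemma 4.4 applies for large $N$, so we take the pairs as pieces. Separating them and taking $x$ uniform gives $Q_{\rm soft}\ge Q_0$. By (1),
$$Q_{\rm hard}\le Q_0-\alpha^2+\max_j\Big[\frac{2\alpha^2j}N-r^2j(j-1)\Big]\le Q_0-\alpha^2+\frac{\alpha^4}{(1-\alpha)^2}+O(1/N).$$
Finally, $\alpha^2-\alpha^4/(1-\alpha)^2=(5\sqrt5-11)/2$. □

## 7 Upper bound

From now on $G$ is unweighted and $h$ has maximum degree. Let $X$ be the set of nodes other than $h$ that belong to no pair, and let $\varepsilon=v(X)$. Thus $\varepsilon=0$ exactly when $G$ is a friendship graph centered at $h$.

**Lemma 7.1.** *We have $|3\alpha-1|\le\varepsilon$ and $\alpha-\ell\le\frac13-\frac{\varepsilon}{21}$.*

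*Proof.* Consider a component of $G-h$ with $d$ edges to $h$ and $e$ internal edges. Its volume is $(d+2e)/w$, and it contributes $(d-2e)/w$ to $3\alpha-1$. Pairs contribute zero, which proves the first claim.

To $3(\alpha-\ell)-1$, a leaf contributes $-2/w$. A component that is neither a leaf nor a pair has $d\le\frac32e$, and so $d-2e\le-(d+2e)/7$. Summing proves the second claim. □

**Theorem 7.2.** *Along any sequence of simple unweighted graphs with $m\to\infty$ and $\liminf\Gamma\ge1/12$, we have $\varepsilon\to0$.*

*Proof.* In Appendix C, we round all nodes but the hub, apply Proposition 5.1, and count units. This shows that $\alpha\to1/3$ and $\ell\to0$. Lemma 7.1 then applies. □

**Proposition 7.3.** *There is $\varepsilon_0>0$ such that $\Gamma<1/12$ whenever $0<\varepsilon\le\varepsilon_0$.*

*Proof.* Appendix D shows that $\Gamma\le\frac1{12}-\frac\varepsilon{21}+O(\varepsilon^2)$. □

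*Proof of Theorem 4.2.* By Theorem 7.2, every sufficiently large graph with $\Gamma\ge1/12$ has $\varepsilon\le\varepsilon_0$. By Proposition 7.3, it has $\varepsilon=0$, so it is a friendship graph. Proposition 6.1 finishes the proof. □

## 8 Conclusion

On large unweighted graphs, no algorithm for soft modularity can beat the best partition by more than $1/12$. Coming close requires almost all edges to lie in triangles hanging from one node, so the bow tie of [7] already has the shape of the best case.

Two questions remain open. Does the bound $1/12$ hold for all simple graphs, with no condition on $m$? Is $(5\sqrt5-11)/2$ the supremum of the gap over weighted graphs?

## A Proof of Proposition 5.1

We may assume that $m$ is large. Since $\mathcal G$ does not depend on $x$, we may also assume that $x$ maximizes $Q$ given the other rows. Let $M=x_k$ be its largest entry.

**First option.** The derivative of $Q$ in the direction $\mathbf 1_k-x$ vanishes, because $x_k>0$. Replacing $x$ by $\mathbf 1_k$ therefore costs $\alpha^2\|\mathbf 1_k-x\|^2$. As $\|x\|^2\le M$,
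$$Q(p)-Q_{\rm hard}\le\alpha^2(1-M).\tag{3}$$

**Second option.** Let $U$ consist of all leaves, of pairs and loose nodes of total volume $u+O(1/m)$, and of fans of total volume $u'+O(1/m)$. Using $\pi(U)\le v(U)^2$ in (2), we get
$$Q(p)-Q_{\rm hard}\le\alpha^2+\Xi-R+O(1/m).\tag{4}$$

**Bound on $\Xi$.** Call a piece *large* if its volume exceeds $m^{-1/2}$, and *small* otherwise. There are at most $m^{1/2}$ large pieces, and all units consist of small pieces. In cluster $k$, let $s_k$ be the volume of the small pieces, $\ell_k\le s_k$ the mass of the leaves, $z_k$ the mass of the large pieces, and $N_k$ the number of large pieces. Note that $\sum_kz_k\le z$.

A piece $J$ is connected, so it has at least $w\delta(J)-1$ internal edges. Thus $v(J)\ge3\delta(J)-2/w$, which gives $b(J)\le(1-3\alpha)\delta(J)+O(1/m)$. We use this for large pieces. For small pieces, we use that every neighbor of $h$ other than a leaf has degree at least 2. This yields
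$$b(C_k)\le\theta s_k+\tfrac12\ell_k+(1-3\alpha)_+z_k+O(N_k/m).$$
Moreover,
$$\pi(C_k)\ge s_k^2-m^{-1/2}s_k\ge2\mu s_kx_k-\mu^2x_k^2-m^{-1/2}s_k .$$
We have $2(\theta-\mu)s_k\le2(\theta-\mu)\ell_k$ and $1+2\theta-2\mu=\nu$. So the $k$th term of $\Xi$ is at most
$$x_k\big[(\mu^2-\alpha^2)x_k+\nu\ell_k+2(1-3\alpha)_+z_k\big]+m^{-1/2}s_k+O(N_k/m).$$
The bracket is nonnegative. Summing gives $\Xi\le M(D-\alpha^2)+O(m^{-1/2})$.

Insert this in (4). Then average (3) and (4) with weights $1-\alpha^2/D$ and $\alpha^2/D$. The terms in $M$ cancel, leaving $\alpha^2-\alpha^2R/D+O(m^{-1/2})$. □

## B Proof of Lemma 5.2

Let $(\phi_0,\phi_1,\phi_2,\phi_3)=(z,\ell,\tau,y)/\alpha$, a probability vector. In part (i), we add $y$ to $z$ and set $\phi_3=0$, which can only increase $D$.

Take $\xi=\frac43$ when $c=\frac89$, and $\xi=1$ otherwise, so that $c\le\xi(2-\xi)$. Take $c_1=c$ in part (i) and $c_1=1$ in part (ii). Define the following coefficients.

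| $i$ | $\theta_i$ | $u_i$ | $D_i$ | $c_i$ |
|---|---|---|---|---|
| 0 | $0$ | $0$ | $\mu^2+2\alpha(1-3\alpha)$ | $0$ |
| 1 | $1-\alpha$ | $\alpha$ | $\mu^2+\nu\alpha$ | $c_1$ |
| 2 | $\theta$ | $\xi\theta$ | $\mu^2$ | $c\,\theta^2/\mu^2$ |
| 3 | $\theta'$ | $\xi\theta'$ | $\mu^2$ | $c\,\theta'^2/\mu^2$ |

The choices $u=\phi_2u_2$ and $u'=\phi_3u_3$ are admissible, since $0\le\xi\theta'\le\xi\theta\le2\alpha$ in each range. With them,
$$R=2\sum_i\phi_i\theta_iu_i-\Big(\sum_i\phi_iu_i\Big)^2,\qquad D=\sum_i\phi_iD_i .$$
The lemma follows from $R\ge D\sum_ic_i\phi_i$. For this it suffices that, for all $i,j$,
$$2(\theta_iu_i+\theta_ju_j-u_iu_j)\ge c_iD_j+c_jD_i .$$
The case $(0,0)$ is trivial. Below, $i$ and $j$ range over $\{2,3\}$.

- **Case $(i,j)$.** The left side is at least $\xi(2-\xi)(\theta_i^2+\theta_j^2)$, and the right side is $c(\theta_i^2+\theta_j^2)$.
- **Case $(0,i)$.** We need $D_0\le(2\xi/c)\mu^2$. If $c<1$, then $2\xi/c=3$, and the claim follows from $\theta^2-\alpha(1-3\alpha)=(2\alpha-\frac12)^2\ge0$. If $c=1$, the claim is $2\alpha(1-3\alpha)\le\alpha^2$, which holds for $\alpha\ge\frac27$.
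- **Case $(0,1)$.** As $\mu\le2\alpha$, we have $D_0\le2\alpha(1-\alpha)$.
- **Case $(1,1)$.** We need $2\alpha-3\alpha^2\ge c_1D_1$. In part (ii) this is an equality. In part (i), $D_1=\frac14+\alpha^2$, and $2\alpha-3\alpha^2=D_1-(2\alpha-\frac12)^2\ge D_1-\frac1{36}\ge\frac89D_1$.
- **Case $(1,i)$.** The left side is $2\alpha(1-\alpha)+2\xi\theta_i(\theta_i-\alpha)$. In part (i), only $i=2$ occurs and $\theta\ge\alpha$, so the left side is at least $\alpha+2\theta^2=\mu^2+D_1$. In part (ii), $\theta_i\le\alpha$ and the left side equals $\alpha^2+D_1-2\xi\theta_i(\alpha-\theta_i)$. Since $D_1\ge4\theta_i\alpha$, we have $D_1(1-\theta_i^2/\alpha^2)\ge4\theta_i(\alpha-\theta_i)$, which gives the claim. □

## C Proof of Theorem 7.2

It suffices to show that every subsequence has a further subsequence on which $\alpha\to1/3$ and $\ell\to0$. Let $p$ be an optimal membership matrix.

**Heavy nodes.** Let $T=\{i:v_i>m^{-1/3}\}$. Proposition 4.3 gives $\Gamma\le\sum_iv_i^2\le\alpha$, so $h\in T$ eventually. The graph is simple and $|T|\le m^{1/3}$, so $T$ spans $o(m)$ edges. Also $\sum_{i\notin T}v_i^2\le m^{-1/3}$.

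Let $h'$ have maximum degree in $T\setminus\{h\}$. Set $\beta=v_{h'}$ and $P=\max_kp_{h'k}$, both zero if there is no such node. Let $\sigma=v(T)-\alpha-\beta$.

**Light components.** For a component of $G-T$, let $e$ be its number of internal edges. Let $d$, $e'$ and $e''$ count its edges to $h$, to $h'$ and to the rest of $T$. By connectivity, $d\le e+1$. Summing over components and dividing by $w$,
$$(d,e,e',e'')\ \text{ sums to }\ (\alpha,\ \theta-\beta-\sigma,\ \beta,\ \sigma)+o(1).\tag{5}$$
For large $m$, the leaves, pairs and fans are the components of types $(1,0,0,0)$, $(2,1,0,0)$ and $(3,2,0,0)$. Call a component of type $(1,0,1,0)$ a *shared node*. Let $t$ be the mass of the pairs, and $\kappa\le\beta$ that of the shared nodes.

**Rounding.** Round all nodes except $h$ as in Proposition 4.3. A shared node becomes loose with probability at least $1-P$. Hence $\tau\ge t$ always, and $\mathbb E\tau\ge t+\kappa(1-P)$.

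Pass to a subsequence on which all these bounded parameters converge, together with $\Gamma$ and $g=\mathbb E\mathcal G$. We may also assume that $\alpha$ stays in one of the closed intervals into which $\frac16,\frac15,\frac14,\frac27,\frac13$ cut $[0,\frac12]$. Except in Case 1, the letters now denote limits. We have $\beta\le\alpha$ and $\beta+\sigma\le\theta$. Propositions 4.3 and 5.1 give
$$\tfrac1{12}\le\Gamma\le\alpha^2-g+\beta^2(1-P^2)+\sigma\min(\beta,\sigma).\tag{6}$$

### Case 1: $\lim\alpha\le1/6$

Rounding all nodes gives $\Gamma\le\frac16\sum_{i\in T}v_i(1-\|p_i\|^2)+o(1)$, while $v(T)\le\frac12+o(1)$. This forces $v(T)\to\frac12$ and $\sum_{i\in T}v_i\|p_i\|^2\to0$. Only $o(m)$ edges then avoid $T$, so
$$Q(p)\le\sum_{i,j}A_{ij}p_i^Tp_j\le2\sum_{i\in T}v_i\|p_i\|+o(1)\to0 .$$
Since $Q_{\rm hard}\ge0$, this is a contradiction.

### Case 2: Lemma 5.2(i) applies and $\alpha>1/6$

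Every component other than a leaf or a shared node satisfies $d\le2e+e''$. By (5),
$$\ell+\kappa\ge\lambda:=3\alpha+2\beta+\sigma-1 .$$
Let $\eta=\alpha^2+\beta^2+\sigma\min(\beta,\sigma)-\frac1{12}$. Then (6) and Lemma 5.2 give
$$\eta\ge\beta^2P^2+c\,\alpha\lambda_+(1-P).\tag{7}$$
We claim that:

- (a) $\eta<\frac34\beta^2$;
- (b) $\eta<0$ if $\lambda\le0$;
- (c) $\eta\le\frac34c\,\alpha\lambda$ if $\lambda\ge0$.

These claims contradict (7). Indeed, (7) and (b) force $\lambda>0$. If $P=0$, then (7) contradicts (c). If $P>0$, the right side of (7) strictly exceeds $\frac43\eta(P^2+1-P)\ge\eta$.

For (a), use $\sigma\min(\beta,\sigma)\le\beta(\theta-\beta)$ to get
$$\eta-\tfrac34\beta^2\le\alpha^2+\beta\theta-\tfrac34\beta^2-\tfrac1{12}\le\alpha^2+\tfrac13\theta^2-\tfrac1{12}=\tfrac43\alpha(\alpha-\tfrac14)\le0 .$$
The second inequality is strict unless $\beta=\frac23\theta$. In that case the first is strict, because $\sigma\le\theta/3$.

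For (b) and (c), we may assume $\sigma\le\beta$. Otherwise, replace both by $(2\beta+\sigma)/3$. This preserves $\lambda$ and the constraints, and does not decrease $\eta$. Now $(\beta,\sigma)$ lies in the polygon with vertices
$$(0,0),\quad(\alpha,0),\quad(\alpha,\theta-\alpha),\quad(\theta/2,\theta/2),$$
on which $\eta=\alpha^2+\beta^2+\sigma^2-\frac1{12}$ is convex.

If $\lambda\le0$, then $\beta^2+\sigma^2\le\beta(1-3\alpha-\beta)$. For $\alpha\le\frac15$, using $\beta\le\alpha$, we get $\eta\le-3(\alpha-\frac16)^2<0$. For $\alpha\ge\frac15$, we get $\eta\le\alpha^2+\frac14(1-3\alpha)^2-\frac1{12}\le0.08-\frac1{12}<0$. This proves (b).

By convexity and (b), it remains to check (c) at the vertices where $\lambda>0$.

- At $(\alpha,\theta-\alpha)$ and $(\theta/2,\theta/2)$, we have $\eta=\frac23\lambda^2$ and $\lambda\le3\alpha-\frac12$. In both ranges of $\alpha$, we have $3\alpha-\frac12\le\frac98c\,\alpha$.
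- At $(\alpha,0)$, the value $\lambda=5\alpha-1$ is positive only if $\alpha>\frac15$. Then $\frac34c\,\alpha\lambda-\eta=\frac43(\alpha-\frac14)^2\ge0$.

### Case 3: Lemma 5.2(ii) applies and $\alpha<1/3$

Let $\gamma=c\theta^2/\alpha$ and $\gamma'=c\theta'^2/\alpha$. Assign to each component a cost:

- $0$ for a leaf;
- $2(\alpha-\gamma)$ for a pair;
- $3(\alpha-\gamma')$ for a fan;
- $\alpha-\gamma(1-P)$ for a shared node;
- $\alpha d$ for any other component.

By Lemma 5.2, $\alpha^2-g$ is at most the limit of the total cost divided by $w$. Set
$$\rho_0=\max\{\tfrac43\alpha,\ 2(\alpha-\gamma),\ \tfrac32(\alpha-\gamma')\},\qquad\rho=\max\{\rho_0,\alpha+\beta\},\qquad\chi=\rho-\alpha .$$
Then $\beta\le\chi\le\alpha$ and $\chi>0$.

Every component other than a shared node costs at most $\rho e+(2\alpha-\rho)e'+\alpha e''$. This is clear for leaves. For pairs, fans, and components with $d\le e$ or $e\ge3$, it follows from $\rho\ge\rho_0$. Any remaining component has $d=e+1$, and either $e''\ge1$ or both $e,e'\ge1$. The bound is then at least $\alpha(e+1)$. A shared node exceeds the bound by $\chi-\gamma(1-P)$.

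Sum using (5), and insert the result in (6). The coefficient of $\sigma$ is at most $\alpha+\beta-\rho\le0$, so
$$\Gamma\le\rho\theta-2\chi\beta+\beta^2(1-P^2)+\beta\big(\chi-\gamma(1-P)\big)_+ .\tag{8}$$

*Suppose that $\rho=\rho_0$.* We have $\beta(1-P^2)\le\chi$ and $(\chi-\gamma(1-P))_+\le\chi$, and these are not both equalities. So $\Gamma\le\rho_0\theta$, strictly if $\beta>0$.

To bound $\rho_0\theta$, first note that $\frac43\alpha\theta=\frac1{12}-\frac43(\alpha-\frac14)^2$. On $[\frac14,\frac27]$, we have $\gamma\ge\frac12\alpha$ and $\gamma'\ge\frac29\alpha$, so $\rho_0=\frac43\alpha$. On $[\frac27,\frac13)$ with $c=1$,
$$2(\alpha-\gamma)\theta=\frac1{12}-\frac{(1-3\alpha)(3-8\alpha)}{12\alpha}<\frac1{12},$$
$$\frac32(\alpha-\gamma')\theta=\frac{45}{49}-\frac{9\alpha}7-\frac{27}{196\alpha}\le\frac{45}{49}-2\sqrt{\frac{243}{1372}}<0.077 .$$
Thus $\Gamma<\frac1{12}$ unless $\alpha=\frac14$ and $\beta=0$. In that case (6) gives $\Gamma\le\frac1{16}$.

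*Suppose that $\rho=\alpha+\beta$.* Then $\chi=\beta$, and $\beta(\beta-\gamma+\gamma P)_+-\beta^2P^2\le(\beta-\gamma/2)^2$. Since $\beta\le\theta$ and $\gamma\le\theta$, inequality (8) gives
$$\Gamma\le\alpha\theta+\beta(\theta-\gamma)+\tfrac14\gamma^2\le\tfrac1{16}+(\theta-\gamma/2)^2 .$$
As $c\ge\frac89$,
$$0\le\theta-\frac\gamma2\le\frac{17}{18}-\frac{13\alpha}9-\frac1{9\alpha}\le\frac{17-4\sqrt{13}}{18}<0.144 .$$
Since $0.144^2<\frac1{48}$, we again get $\Gamma<\frac1{12}$. Case 3 is therefore impossible.

### Case 4: $\alpha\ge1/3$

Let $S=\beta+\sigma\le\theta\le\frac16$. In the limit, $D=\alpha^2+4\theta\ell$. Take $u'=0$ and $u\le2t$. Then
$$D-R=(\alpha-\ell)^2-2(\theta-\ell)u+u^2\ge0 .$$
Since $D\ge\alpha^2$, we have $\alpha^2(1-R/D)\le D-R$, and (6) gives $\Gamma\le D-R+S^2$.

Every component other than a leaf has $d\le2e+e'+e''$. If it is not a pair either, it has $d\le\frac32e+e'+e''$. By (5),
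$$\ell\ge\ell_0:=3\alpha-1+S,\qquad\alpha-\ell\le\tfrac32\theta+\tfrac14t-\tfrac12S .$$
If $2t\le\theta$, take $u=0$. Then
$$\Gamma\le(\tfrac{13}8\theta-\tfrac12S)^2+S^2\le(\tfrac{13}8\theta)^2\le(\tfrac{13}{48})^2<\tfrac1{12}.$$
So $2t>\theta$, and we may take $u=(\theta-\ell)_+$. This gives $\Gamma\le\psi(\ell)+S^2$, where
$$\psi(\ell)=(\alpha-\ell)^2-(\theta-\ell)_+^2$$
is strictly decreasing on $[0,\alpha]$.

Suppose that $\ell_0\ge\theta$. Then $\alpha-\ell_0$ equals $2\theta-S$ and is at most $\frac12-2\theta$. Averaging, it is at most $\frac14-\frac12S$. Hence $\Gamma\le(\frac14-\frac12S)^2+S^2\le\frac1{16}$, a contradiction.

So $\ell_0<\theta$, and
$$\Gamma\le\psi(\ell_0)+S^2=\tfrac1{12}-12(\alpha-\tfrac13)^2-(4\alpha-1)S+S^2\le\tfrac1{12}-12(\alpha-\tfrac13)^2-\tfrac16S .$$
Since $\Gamma\ge\frac1{12}$, we conclude that $\alpha=\frac13$, $S=0$ and $\ell=\ell_0=0$. □

## D Proof of Proposition 7.3

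Let $\varepsilon>0$ be small. Then $\varepsilon\ge1/w$, so $m$ is large and the volume $r=4/w$ of a pair is $O(\varepsilon)$. We also have $\ell\le\varepsilon$ and, by Lemma 7.1, $\alpha=\frac13+O(\varepsilon)$.

Start from an optimal matrix. Apply Lemma 4.4 to every pair, and round the nodes of $X$ by Proposition 4.3. Some outcome loses at most $\varepsilon^2$. In that outcome every pair is a piece, and (1) and (2) give
$$\Gamma\le\varepsilon^2+\alpha^2+\Xi-\big(2b(U)-\pi(U)\big).\tag{9}$$

Let $U$ consist of all leaves and $j=\lceil\theta/r\rceil$ pairs. There are enough pairs, since their total volume is $\frac23-O(\varepsilon)$. As $jr=\theta+O(r)$ and $1-\alpha-\theta=\frac12$,
$$2b(U)-\pi(U)\ge2(1-\alpha)\ell+2\theta jr-(\ell+jr)^2+jr^2\ge\theta^2+\ell+\theta r-O(\varepsilon^2).\tag{10}$$

It remains to bound $\Xi$. Suppose that cluster $k$ contains $j_k$ pairs and a part of $X$ of volume $\varepsilon_k$. Put $\zeta=\theta/\alpha=\frac12+O(\varepsilon)$ and $a_k=r\sqrt{j_k(j_k-1)}$. Then
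$$b(C_k)\le\theta rj_k+\varepsilon_k,\qquad\pi(C_k)\ge a_k^2,\qquad(rj_k)^2=r^2j_k+a_k^2,\qquad rj_k\le r+a_k .$$
Maximizing over $x_k\ge0$, the $k$th term of $\Xi$ is at most
$$\Big(\zeta rj_k+\frac{\varepsilon_k}\alpha\Big)^2-a_k^2\le\zeta^2r^2j_k-(1-\zeta^2)a_k^2+\frac{2\zeta(r+a_k)\varepsilon_k}\alpha+\frac{\varepsilon_k^2}{\alpha^2}.$$
Maximizing over $a_k$, this is at most $\zeta^2r^2j_k+O(r\varepsilon_k+\varepsilon_k^2)$. Now $\sum_krj_k\le1-\alpha$ and $\zeta^2(1-\alpha)=\theta+O(\varepsilon)$. Therefore
$$\Xi\le\theta r+O(\varepsilon^2).\tag{11}$$

Substitute (10) and (11) in (9). The terms $\theta r$ cancel, and Lemma 7.1 gives
$$\Gamma\le\alpha^2-\theta^2-\ell+O(\varepsilon^2)=\alpha-\ell-\tfrac14+O(\varepsilon^2)\le\tfrac1{12}-\tfrac\varepsilon{21}+O(\varepsilon^2).$$
This is below $\frac1{12}$ when $\varepsilon$ is small and positive. □
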